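# Phase Transition for the Locality of Strategies in Random Quantified XOR-Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

A true formula $\forall X\exists Y\varphi$ has a winning strategy, which gives each existential variable as a function of the universal ones. We ask how many universal variables a single existential variable has to read. Consider random quantified XOR-formulas with $n$ existential variables, $e\ge 3$ of them in each clause, and $m\to\infty$ universal variables. We show that this number jumps from a constant to order at least $\min(m,n)$ at the 2-core threshold, strictly before the formula becomes false. At a small fixed distance $\varepsilon$ below this threshold it is $\varepsilon^{-\gamma}$, up to a factor $O(\ln(1/\varepsilon))$. The exponent is given by an explicit equation involving the Gamma function, and $\gamma\approx1.909$ for $e=3$.

## 1. Introduction

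A satisfiable formula is certified by an assignment. A true quantified formula $\forall X\exists Y\varphi(X,Y)$ is certified by a winning strategy, that is, by one Skolem function of $X$ for each variable of $Y$. Applications often need the strategy itself, and the existence of strategies of a simple form has been studied in the worst case (see, e.g., Kleine Büning, Subramani, & Zhao, 2007). For random formulas, attention has gone mostly to the truth value.

Creignou, Daudé, and Egly (2007) analyzed the truth of random (a,e)-QXOR-formulas. These have $m$ universal variables, $n$ existential variables and $cn$ parity clauses, each with $a$ universal and $e$ existential variables. For $e=2$ they found a coarse transition. For $e\ge3$ they found a sharp one, located at the threshold $c_e$ of the unquantified problem, where $c_3\approx0.918$ (Dubois & Mandler, 2002; Pittel & Sorkin, 2016). We keep their model and ask a question that only arises once there are quantifiers: *when the formula is true, how many universal variables must an existential variable read?* We call the least possible maximum the *locality* of the formula.

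The closest earlier work concerns the solution space of unquantified XOR-formulas. It splits into clusters at the density $c_e^*<c_e$ where the 2-core appears, and $c_3^*\approx0.818$. Below $c_e^*$ one can travel between solutions by changing polylogarithmically many variables at a time (Ibrahimi, Kanoria, Kraning, & Montanari, 2015). In fact $O(\ln n)$ variables suffice, and a constant number does not (Achlioptas & Molloy, 2015). In the same range, parallel peeling takes $\log_{e-1}\ln n+O(1)$ rounds (Jiang, Mitzenmacher, & Thaler, 2014), so back-substitution gives locality $O(\ln n)$. We know of no better earlier bound.

Near $c_e^*$, Montanari and Semerjian (2006) and Semerjian (2008) used methods of statistical physics to study *minimal rearrangements*, the smallest sets of variables that must change together with a given one. They predicted a divergence like $(c_e^*-c)^{-\nu}$, with $\nu\approx1.59$ for $e=3$. The min–sum recursion on trees that we use, and the Gamma equation (3) below, come from their work. Locality is a different quantity. It measures the congestion of a whole family of rearrangements, chosen simultaneously, and it turns out to have a different exponent.

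In Section 2 we express locality in terms of sparse matrices. For $e=2$ and $m/\ln n\to\infty$, we show in Section 3 that true formulas have logarithmic locality at every density $0<c<1/2$. Our main results, in Section 4, concern $e\ge3$.

- For $c<c_e^*$ the locality is bounded by a constant, although the degrees of the variables are unbounded.
- For $c_e^*<c<c_e$ and $m\to\infty$, it is of order at least $\min(m,n)$.
- For $c=c_e^*-\varepsilon$ with $\varepsilon$ small and fixed, and $m\to\infty$, it lies between constant multiples of $\varepsilon^{-\gamma}$ and $\varepsilon^{-\gamma}\ln(1/\varepsilon)$, for an explicit $\gamma=\gamma(e)\in(3/2,2)$.

The lower bounds hold for all strategies, linear or not.

## 2. Strategies, Locality and Sparse Right Inverses

In this section we define locality and reduce it to linear algebra.

### 2.1 Notation

We write a random (a,e)-QXOR-formula as a system over $GF(2)$,
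$$\Phi=\forall X\exists Y\quad(AX+EY=C),$$
with $X=(x_1,\dots,x_m)$, $Y=(y_1,\dots,y_n)$ and $L=\lfloor cn\rfloor$ clauses. The rows of $A$ are uniform vectors of weight $a$, the rows of $E$ are uniform vectors of weight $e$, and $C$ is uniform. All these choices are independent. The parameters $a\ge1$, $e$ and $c$ are fixed, and $m=m(n)\ge a$. The abbreviation w.h.p. means with probability tending to 1 as $n\to\infty$. Since $e$ is an integer, the exponential is always written $\exp$.

A *strategy* is a map $f:\{0,1\}^m\to\{0,1\}^n$ with $AX+Ef(X)=C$ for every $X$. The *locality* $\mathrm{loc}(\Phi)$ is the least $K$ for which some strategy has every coordinate depending on at most $K$ universal variables. It is infinite if $\Phi$ is false.

**Example 2.1** *Consider the clauses*
$$y_1\oplus y_2\oplus y_3=x_1,\qquad y_3\oplus y_4\oplus y_5=x_2,\qquad y_5\oplus y_6\oplus y_7=x_3.$$
*Solving for $y_3,y_5,y_7$ with the other variables set to 0 gives $y_7=x_1\oplus x_2\oplus x_3$. The locality is nevertheless 1, as shown by $y_1=y_2=0$, $y_3=y_4=x_1$, $y_5=y_6=x_2$, $y_7=x_3$.*

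### 2.2 Locality and Switches

We identify a set of existential variables with its indicator vector, and add sets modulo 2. A set *flips* the clauses that contain an odd number of its elements. A *switch* for a clause $D$ is a set that flips $D$ and no other clause. The *load* of a family of sets is the largest number of them that share a variable. Thus a family of switches of load $K$, one for each clause, is a right inverse of $E$ whose maximal row weight is $K$.

**Proposition 2.2** *If $\Phi$ is true, then $\mathrm{loc}(\Phi)$ is the least maximal row weight of a matrix $S$ with $ES=A$. If $E$ has a right inverse with row weights at most $K$, then $\Phi$ is true and $\mathrm{loc}(\Phi)\le aK$.*

**Proof:** Let $f$ be a strategy and let $u_j$ be the $j$th unit vector. The column $S_j=f(u_j)+f(0)$ satisfies $ES_j=A_j$, and it contains a variable only if that coordinate of $f$ depends on $x_j$. Conversely, if $ES=A$, then $X\mapsto f(0)+SX$ is a strategy. Finally, if $ER=I$, then $X\mapsto R(AX+C)$ is a strategy. ∎

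## 3. The Case $e=2$

Here the clauses are the edges of a graph on $Y$, and the locality is governed by its longest paths.

**Theorem 3.1** *Let $e=2$, $0<c<1/2$ and $m/\ln n\to\infty$. Conditionally on $\Phi$ being true,*
$$\frac{\mathrm{loc}(\Phi)}{\ln n}\longrightarrow\frac{a}{2\ln(1/(2c))}\qquad\text{in probability.}$$

**Proof:** If the graph is a forest, then $\Phi$ is true. Both events have limiting probability $\exp(c)\sqrt{1-2c}>0$ (Creignou et al., 2007, equation (6) and Theorem 3.4). We may therefore condition on the graph being a forest. The largest diameter $\Delta$ of a component is then w.h.p. $(1+o(1))\ln n/\ln(1/(2c))$ (Łuczak, 1998).

Setting a center of each tree to 0 and propagating gives $\mathrm{loc}(\Phi)\le a\lceil\Delta/2\rceil$. For the lower bound, choose a longest path, looking only at $E$. Among the $a\Delta$ occurrences of universal variables on it, the expected number of equal pairs is $O(\Delta^2/m)=o(\Delta)$. Adding the clauses of the path shows that w.h.p., under any strategy, the sum of its two ends depends on $(1-o(1))a\Delta$ universal variables. One of the ends reads at least half of them. ∎

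## 4. The Case $e\ge3$

Put $k=e-1$. The 2-core of the hypergraph of $E$ appears at the density
$$c_e^*=\min_{w>0}\frac{w}{e\,(1-\exp(-w))^{k}}\tag{1}$$
and has linear size above it (Molloy, 2005). The minimum is attained only at the positive root $\xi$ of $\exp(\xi)-1=k\xi$. Let
$$\lambda=\frac{k-1}{k\xi}=\frac1\xi-\frac1{\exp(\xi)-1}\in\Big(0,\frac12\Big).\tag{2}$$
We define $b>0$ and $\gamma$ by
$$\frac{\Gamma(1+b)^2}{\Gamma(1+2b)}=\lambda,\qquad\qquad\gamma=\frac32+\frac1{2b}.\tag{3}$$
The quotient decreases from 1 to 0 and equals $1/2$ at $b=1$. Hence $b$ is unique and $b>1$. Numerically, $(b,\gamma)\approx(1.222,\,1.909)$ for $e=3$, and $(b,\gamma)\approx(1.342,\,1.873)$ for $e=4$.

**Theorem 4.1** *Let $e\ge3$ and $a\ge1$.*

*(i) If $0<c<c_e^*$, there is a constant $K=K(e,c)$ such that w.h.p. $E$ has a right inverse with row weights at most $K$. In particular $\mathrm{loc}(\Phi)\le aK$, whatever $m$ is.*

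*(ii) If $c_e^*<c<c_e$ and $m\to\infty$, there is a constant $\eta=\eta(a,e,c)>0$ such that w.h.p. $\mathrm{loc}(\Phi)\ge\eta\min(m,n)$.*

**Theorem 4.2** *For every $e\ge3$ there are constants $\varepsilon_0,M_1,M_2>0$ with the following property. Fix $a\ge1$ and $c=c_e^*-\varepsilon$ with $0<\varepsilon<\varepsilon_0$, and let $m\to\infty$. Then w.h.p.*
$$M_1\,\varepsilon^{-\gamma}\ \le\ \mathrm{loc}(\Phi)\ \le\ aM_2\,\varepsilon^{-\gamma}\ln(1/\varepsilon).$$

The two terms of $\gamma$ have separate origins. We will find a set of $O(\varepsilon^{3/2}n)$ variables that, for a constant fraction of the clauses, every small switch must meet $\Omega(\varepsilon^{-1/(2b)})$ times. We will then construct switches whose load nearly matches this obstruction.

Section 4.1 proves Theorem 4.1(ii). Sections 4.2 and 4.3 provide tools. Section 4.4 proves the lower bound of Theorem 4.2, and Section 4.5 proves its upper bound together with Theorem 4.1(i).

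### 4.1 Above the Core Threshold

We use the following consequence of Achlioptas and Molloy (2015, Theorem 2 and Lemma 35 in the arXiv version).

*For $c'>c_e^*$ there is $\alpha>0$ such that w.h.p. a random matrix $E'$ with $\lfloor c'n\rfloor$ rows of weight $e$ has this property: there is a set $Y_0$ of at least $\alpha n$ variables on which every solution of $E'Y=0$ of weight less than $\alpha n$ vanishes.*

The set $Y_0$ is the 2-core without the $o(n)$ variables of its flippable cycles.

**Proof of Theorem 4.1(ii):** Fix $c'\in(c_e^*,c)$ and the corresponding $\alpha$. Call an index $j$ *heavy* if every solution of $EY=A_j$ has weight at least $\alpha n$.

Let $t=\min(L,\lfloor m/(2a)\rfloor)$. Each of the first $t$ clauses brings a new universal variable with conditional probability at least $1/2$. So w.h.p. there are at least $t/3$ indices $j$ with distinct clauses $D_j$ containing $x_j$. Condition on such a matrix $A$, and fix an integer $g$. Discard the $O(1)$ indices whose variable occurs in more than $(c-c')n/(2g)$ clauses. Divide the others into groups of size $g$, ignoring the remainder.

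For a given group, let $E'$ consist of the first $\lfloor c'n\rfloor$ clauses that contain no universal variable of the group. For $j$ in the group, a solution of $EY=A_j$ solves $E'Y=0$ and meets $D_j$. Hence $j$ is heavy if all existential variables of $D_j$ lie in $Y_0$. Given an $E'$ with the property above, these $g$ events are independent and have probability at least $\alpha^e-o(1)$. By Chebyshev's inequality, the group has fewer than $\alpha^eg/2$ heavy indices with probability $O(1/g)+o(1)$.

By Markov's inequality, with probability $1-O(1/g)-o(1)$ this happens to at most half of the groups. As $g$ is arbitrary, w.h.p. at least $\alpha^et/13$ indices are heavy. Every $S$ with $ES=A$ then has average row weight at least $\alpha^{e+1}t/13$, and Proposition 2.2 applies. ∎

### 4.2 Small Sets of Clauses

Locality is a maximum over all variables, so atypical parts of the formula matter. We show here that a small linear number of clauses can always be treated at the price of a constant factor. From now on, "variable" means existential variable unless stated otherwise.

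**Lemma 4.3** *Let $\mathcal B$ be a formula with $e\ge3$ variables per clause in which, for every $s$, any $s$ clauses contain at least $(e-1-\frac1{15})s$ variables. Then its clauses have switches, relative to $\mathcal B$ and using only variables of $\mathcal B$, of load at most 3.*

**Proof:** We use induction on the number $s$ of clauses. A variable is *private* if it occurs in only one clause.

Suppose that a clause $D$ has at least $e-1\ge2$ private variables. Take switches for the formula without $D$. At most three of them flip $D$. Correct each of these by adding a private variable of $D$, and use a private variable as the switch of $D$. These four uses can be shared between two private variables.

Otherwise, the incidence graph between the clauses and the non-private variables has minimum degree at least 2. Let it have $s'$ variable nodes and $I$ edges. The hypothesis reads $es-I+s'\ge(e-1-\frac1{15})s$, so
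$$\sum_{\text{nodes}}(\deg-2)=2(I-s-s')\le\frac{2s}{15}.$$
There are thus at most $2s/15$ nodes of degree at least 3, and their total degree is at most $6s/15$. At most $14s/15$ nodes lie within distance 2 of them. Hence there is a clause $D$ such that all nodes within distance 2 of $D$ have degree 2.

Let $y_1,y_2$ be the non-private variables of $D$, and let $D_i$ be the other clause containing $y_i$. Choose private variables $v,v_1,v_2$ of $D,D_1,D_2$. If $D_1=D_2$, then $D$ and $D_1$ share no variable with the other clauses, and we give them the switches $\{v\}$ and $\{v_1\}$. If not, take switches for the formula without $D,D_1,D_2$. None of them flips $D$. At most three flip $D_i$, and we correct these by adding $v_i$. Finally, give $D,D_1,D_2$ the switches $\{v\}$, $\{v,y_1\}$, $\{v,y_2\}$. ∎

**Proposition 4.4** *There is $\delta=\delta(e)>0$ such that for $c\le1$ the following holds w.h.p. If all but at most $\delta n$ clauses have switches forming a family of load at most $K$, then $E$ has a right inverse with row weights at most $(3e+1)K+3$.*

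**Proof:** Let $\beta=e-1-\frac1{15}$. The probability that some $s$ clauses contain fewer than $\beta s$ variables is at most
$$\binom Ls\binom n{\lfloor\beta s\rfloor}\Big(\frac{\beta s}n\Big)^{es}\le\Big(O(1)\,(s/n)^{1/15}\Big)^s.$$
For small $\delta$ the sum over $1\le s\le\delta n$ is $o(1)$. So w.h.p. Lemma 4.3 applies to every set $\mathcal B$ of at most $\delta n$ clauses.

Let $\mathcal B$ be the set of exceptional clauses, and let $(t_D)_{D\in\mathcal B}$ be given by the lemma. Add to $t_D$ the given switches of all clauses outside $\mathcal B$ that $t_D$ flips. The result is a switch for $D$ in the whole formula. Each clause outside $\mathcal B$ is flipped by at most $3e$ of the sets $t_D$, which gives the bound. ∎

### 4.3 The Limiting Tree and a Convolution Estimate

In the rest of Section 4, $c=c_e^*-\varepsilon$ with $\varepsilon$ small and fixed, and $d=ec$. Implicit constants depend only on $e$. So does $\eta>0$, whose value may change from line to line.

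Let $\mathcal T$ be the following random tree. Its root is a clause with $e$ child variables. Each variable has a Poisson$(d)$ number of child clauses, and each non-root clause has $k$ child variables. We use the standard local convergence of the incidence graph of $E$ to $\mathcal T$: the average, over all clauses, of a bounded function of the ball of fixed radius converges in probability to its expectation in $\mathcal T$. This remains true when the variables carry independent random labels.

We also use Mecke's formula. To compute the expectation of a sum over the child clauses of a variable, one adds an independent child clause, evaluates its term, and multiplies by $d$.

Define
$$G(w)=d(1-\exp(-w))^k,\qquad G_*=(c_e^*/c)\,G .$$
By (1), $G_*(w)\le w$, with equality only at $0$ and $\xi$. Differentiation gives
$$G_*(\xi+t)=\xi+t-\frac{1-\lambda}2t^2+O(t^3),\qquad G_*'(\xi+t)=1-(1-\lambda)t+O(t^2).\tag{4}$$

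For a distribution function $\nu$ with $\nu(0)=0$, put
$$\mathcal E[\nu](z)=1+\sum_{j\ge1}\frac{\nu^{*j}(z)}{j!},$$
where $*$ is the convolution of the associated measures. If $\nu\le\tilde\nu$ on $[0,z]$, then $\mathcal E[\nu](z)\le\mathcal E[\tilde\nu](z)$. Consider a Poisson process on $(0,\infty]$ of total intensity $w$, with intensity $\nu(z)$ on $(0,z]$. Conditioning on the number of points gives
$$\Pr(\text{the sum of the points is at most }z)=\exp(-w)\,\mathcal E[\nu](z).\tag{5}$$

For real $\omega$ and small $z\ge0$, let
$$\nu_\omega(z)=z^b+\omega z^{2b},\qquad l_\omega(z)=\ln\mathcal E[\nu_\omega](z).$$

**Lemma 4.5** *The function $\mathcal E[\nu_\omega](z)=1+z^b+\cdots$ is a convergent power series in $z^b$. There are constants $\kappa_0$ and $\kappa_1>0$, independent of $\omega$, such that for fixed $\omega$ and $z\to0$,*
$$\xi-G_*(\xi-l_\omega(z))=\nu_\omega(z)+(\kappa_0-\kappa_1\omega)z^{3b}+O_\omega(z^{4b}).$$

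**Proof:** The convolution of the distribution functions $z^p$ and $z^q$ is $z^{p+q}$ times
$$\int_0^1(1-s)^q\,\mathrm d(s^p)=\frac{\Gamma(1+p)\Gamma(1+q)}{\Gamma(1+p+q)}\le1 .$$
This proves the first claim. The coefficient is $\lambda$ for $(p,q)=(b,b)$, and it is some $\lambda'<\lambda$ for $(p,q)=(b,2b)$. Put $\kappa_1=\lambda-\lambda'$ and $\nu=\nu_\omega(z)$. With constants $\kappa,\kappa'$ independent of $\omega$, and up to $O_\omega(z^{4b})$,
$$\mathcal E[\nu_\omega]=1+\nu+\frac\lambda2\nu^2+(\kappa-\kappa_1\omega)z^{3b},\qquad l_\omega=\nu-\frac{1-\lambda}2\nu^2+(\kappa'-\kappa_1\omega)z^{3b}.$$
By (4), $\xi-G_*(\xi-l)=l+\frac{1-\lambda}2l^2+\kappa''l^3+O(l^4)$. On substitution the quadratic terms cancel. ∎

The choice of $\omega$ thus controls the sign of the error term. We use one sign for each bound.

### 4.4 The Lower Bound

A *repair* is a finite subtree of $\mathcal T$ containing the root, in which every clause keeps exactly one child (its *chosen* variable) and every variable keeps all its children.

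The *peeling time* $\tau\in\mathbb N\cup\{\infty\}$ of a variable $y$, or of a non-root clause $D$, is defined from its subtree by
$$\tau(y)=\max_{D'\text{ child of }y}\tau(D'),\qquad\tau(D)=1+\min_{y'\text{ child of }D}\tau(y'),$$
with $\max\emptyset=0$. Let $w_t=d\Pr(\tau(D)>t)$. Then $\Pr(\tau(y)>t)=1-\exp(-w_t)$ and $w_{t+1}=G(w_t)$, so $w_t$ decreases from $d$ to 0.

Let $t_0$ be the last $t$ with $w_t\ge\xi$, and let $t_1-1$ be the first $t$ with $w_t\le\xi+\sqrt\varepsilon$. Put $\bar w=w_{t_0}$ and $\ell=t_0-t_1$. The function $G$ is increasing, and (4) shows that $w-G(w)=\Theta(\varepsilon)$ for $|w-\xi|\le2\sqrt\varepsilon$. Hence
$$\bar w=\xi+O(\varepsilon),\qquad\ell=\Theta(\varepsilon^{-1/2}),\qquad\Pr(\tau(D)=t_1)=O(\varepsilon).\tag{6}$$
A clause is *late* if $\tau>t_0$, and *early* otherwise. A variable is *slow* if $\tau\ge t_1$.

We first count how often a repair has to pass from late clauses to early ones. For early $D$ put $N_i(D)=0$ for all $i$. For late $D$, and for all variables $y$, put
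$$N_0(D)=\infty,\qquad N_i(y)=\sum_{D'\text{ child of }y}N_i(D'),\qquad N_{i+1}(D)=\max\Big(1,\min_{y'\text{ child of }D}N_i(y')\Big).$$
These numbers decrease with $i$ to a limit $N$, which satisfies the same recursion.

**Lemma 4.6** $\Pr\big(N(y)>\eta\,\varepsilon^{-1/(2b)}\big)\ge1-\exp(-\xi/2)$.

**Proof:** By Lemma 4.5 we can fix $\omega\ge0$ and $z_1>0$ with $l_\omega(z_1)\le\xi/2$ and
$$\xi-G_*(\xi-l_\omega(z))\le\nu_\omega(z)\qquad(0\le z\le z_1).\tag{7}$$
Let $z_0=(M\varepsilon)^{1/(2b)}$ for a large constant $M$, and define
$$\tilde\nu(z)=\nu_\omega((z-z_0)_+),\qquad\rho_i(z)=d\Pr(0<2z_0N_i(D)\le z).$$
We show by induction that $\rho_i\le\tilde\nu$ on $[0,z_1]$. This is clear for $i=0$, and also for $z<2z_0$, where $\rho_i$ vanishes.

Let $2z_0\le z\le z_1$. If all children $y$ of $D$ have $2z_0N_i(y)>z$, then $D$ is late and $2z_0N_{i+1}(D)>z$. So (5) and the induction hypothesis give
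$$\rho_{i+1}(z)\le\bar w-G\big(\bar w-\ln\mathcal E[\tilde\nu](z)\big)=\xi-G_*\big(\xi-\ln\mathcal E[\tilde\nu](z)\big)+O(\varepsilon),$$
where the implicit constant does not depend on $M$. For $j\ge1$ we have
$$\tilde\nu^{*j}(z)=\nu_\omega^{*j}((z-jz_0)_+)\le\nu_\omega^{*j}(z-z_0).$$
For $j=2$ the gap in this inequality is at least $\lambda((z-z_0)^{2b}-(z-2z_0)^{2b})\ge\lambda z_0^{2b}$. Therefore
$$\mathcal E[\tilde\nu](z)\le\mathcal E[\nu_\omega](z-z_0)-\lambda M\varepsilon/2 .$$
The derivative of $q\mapsto\xi-G_*(\xi-\ln q)$ is bounded below by a positive constant on $[1,\exp(\xi/2)]$. For large $M$ the gain therefore absorbs the term $O(\varepsilon)$, and (7) yields $\rho_{i+1}(z)\le\tilde\nu(z)$.

By (5) again, $\Pr(2z_0N_i(y)\le z_1)\le\exp(-\bar w+l_\omega(z_1))\le\exp(-\xi/2)$. The $N_i$ take values in $\mathbb N\cup\{\infty\}$, so this bound passes to the limit. ∎

We now define the small set through which repairs must go. A variable is *0-open* if it is slow. It is *$(i+1)$-open* if it has a child clause $D$ such that

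- all its other child clauses are early,
- all children of $D$ are slow, and
- some child of $D$ is $i$-open.

Note that an $i$-open variable is slow. Deleting an edge $(D,y)$ of $\mathcal T$ leaves two trees, which we root at $D$ and at $y$. The edge is *marked* if $\tau(D)=t_1$ in the first tree and $y$ is $\ell$-open in the second. A variable is *marked* if one of its edges is. Marks are determined by balls of a radius $R_0=R_0(\varepsilon)$.

**Lemma 4.7** *A given edge at the root of $\mathcal T$ is marked with probability $O(\varepsilon^{3/2})$.*

**Proof:** Let $q_i$ be the probability that a variable is $i$-open. Let $p=q_0$, so that $p\le1-\exp(-\xi)+\sqrt\varepsilon$. We use Mecke's formula and the inequality $1-(1-u)^k\le u(k-u)$, valid on $[0,1]$. They give
$$q_{i+1}\le d\exp(-\bar w)\big(p^k-(p-q_i)^k\big)\le\mu\,q_i(1-q_i/k),$$
where $\mu=\max(1,kd\exp(-\bar w)p^{k-1})$. Since $G_*'(\xi)=1$, we have $\mu=1+O(\sqrt\varepsilon)$. It follows that $1/q_{i+1}\ge\mu^{-1}(1/q_i+1/k)$, and so $q_\ell\le k\mu^\ell/\ell=O(\sqrt\varepsilon)$. The two sides of the edge are independent, and (6) concludes the proof. ∎

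**Lemma 4.8** *If all children $y$ of the root satisfy $N(y)\ge N^*\ge1$, then every repair contains at least $N^*$ marked variables.*

**Proof:** Fix a repair. Call one of its non-root clauses *active* if it and all non-root clauses above it have $\tau>t_1$. A *gate* is an active late clause with no active late clause below it. By induction from the bottom of the repair, an active late clause $D$ has at least $N(D)$ gates at or below it. So there are at least $N^*$ gates. Their subtrees are disjoint, and it suffices to find a marked variable of the repair below each of them.

Start at a gate, and repeatedly move to a child of the chosen variable with the largest $\tau$. Each move lowers $\tau$ by at most 1, and a move is possible while $\tau\ge2$. The repair is finite, so after more than $\ell$ moves we reach for the first time a clause $D_0$ with $\tau(D_0)=t_1$. Let $D_0,y_0,D_1,y_1,\dots,D_r$ be the path from $D_0$ up to the root. The clauses $D_1,\dots,D_{r-1}$ are active, so all their children are slow. The children of the root are slow too, since each has a late child.

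Now root the tree at $D_0$. The branches off the path are unchanged. Hence $y_{r-1},\dots,y_0$, taken in this order, are all slow in the new orientation. For $i<\ell$, the clauses containing $y_i$ that are off the path are early, because a late one would have been an active late clause below the gate. It follows that $y_{\ell-i}$ is $i$-open for $0\le i\le\ell$. Thus the edge $(D_0,y_0)$ is marked. ∎

**Proof of the lower bound in Theorem 4.2:** In the formula, apply the marking rule to those variables whose ball of radius $R_0$ is a tree. By Lemma 4.7, w.h.p. $O(\varepsilon^{3/2}n)$ variables are marked.

Let $N^*=\eta\varepsilon^{-1/(2b)}$ be as in Lemma 4.6, and let $R=\lceil\varepsilon^{-\gamma}\rceil$. Call a clause *hard* if

- its ball of radius $2R+R_0$ is a tree,
- each of its repairs with at most $R$ generations of variables contains at least $N^*$ marked variables, and
- it shares no universal variable with another clause within distance $4R$.

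Since $m\to\infty$, the last condition fails for $o(n)$ clauses w.h.p. By Lemmas 4.6 and 4.8, w.h.p. at least $\eta n$ clauses are hard.

Let $ES=A$, where $S$ has row weights at most $K$. Let $D$ be hard and let $x_j$ be one of its universal variables. The column $S_j$ flips $D$ and no other clause within distance $4R$. Choose a variable of $D$ in $S_j$. Every child clause of a chosen variable meets $S_j$ evenly, so it has a child in $S_j$, which we choose in turn. Continue for at most $R$ generations. Either we complete a repair, and find at least $N^*$ marked variables of $S_j$, or we find at least $R$ variables of $S_j$.

By the last condition, distinct hard clauses yield disjoint sets of entries of $S$. Counting the entries in marked rows and in all rows gives
$$\eta n\le\frac{K\cdot O(\varepsilon^{3/2}n)}{N^*}+\frac{Kn}R=O(K\varepsilon^{\gamma}n).$$
Proposition 2.2 completes the proof. ∎

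### 4.5 The Upper Bound

We peel the formula in a special order. Until the slow phase near $\xi$ it is the usual order. Beyond that phase, priorities are set by an additive cost.

By Lemma 4.5 we can fix a new $\omega$, and then a small $z_1\le1/2$, such that $\nu=\nu_\omega$ and $l=l_\omega$ satisfy
$$\xi-G_*(\xi-l(z))\ge\nu(z)\qquad(0\le z\le z_1).\tag{8}$$
We also require that, on $[0,z_1]$, both functions are increasing and at most $\xi/2$, and that $\mathrm dl/\mathrm d\nu\ge1/2$. Put $w_*=\xi-l(z_1)$.

The *cost* of a number $v\ge0$ is $0$ if $v\ge\xi$, is $z$ if $v=\xi-\nu(z)$ with $0<z\le z_1$, and is infinite otherwise. For a nonempty list $v_1,\dots,v_j$ of total cost $z$, let
$$\Psi(v_1,\dots,v_j)=\begin{cases}\min_iv_i&\text{if }z=0,\\ \xi-l(z)&\text{if }0<z\le z_1,\\ 0&\text{if }z>z_1.\end{cases}$$
Adding an argument, or lowering one, cannot increase $\Psi$.

Put $\phi(w)=\Psi(G(w))$. By (8), $\phi(w)=0$ for $w<w_*$, and $\Psi(G_*(w))\le w$ for $w\ge w_*$. In the latter range $G_*-G\ge\eta\varepsilon$. As a function of one argument, $\Psi$ has slope at least $1/2$ where it is positive. Therefore
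$$\phi(w)\le w-\eta\varepsilon\qquad(w\ge w_*).\tag{9}$$

Clauses and variables now exchange *levels*, a high level meaning early removal.

- A clause sends to each of its variables the largest level that it receives from its other variables.
- A variable sends to a clause $D$ the level $\Psi(G(u_1),\dots,G(u_j))$, where $u_1,\dots,u_j$ are the levels it receives from its other clauses. If it has no other clause, it sends $d$ plus an independent exponential random variable of mean 1.

Only variables of the last kind send levels above $d$. By (9), the positive levels above $w$ are determined by the levels above $w+\eta\varepsilon$. Downward induction on $w$ shows that the rules have a unique solution, in the formula as well as in $\mathcal T$, and that it is determined by balls of bounded radius.

**Lemma 4.9** *In $\mathcal T$, the level $W$ that a variable sends to its parent lies in $\{0\}\cup[w_*,\infty)$, and $\Pr(W\ge w)=\exp(-w)$ for $w\ge w_*$.*

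**Proof:** Suppose first that the variables of the next generation send independent exponential levels. The maximum of $k$ of them has distribution function $G/d$. Hence the arguments of $\Psi$ form a Poisson process of rate 1 on $[0,d]$. For $w>d$ the claimed probability is $\exp(-d)\exp(d-w)$. For $\xi\le w\le d$ it is the probability $\exp(-w)$ that no point lies below $w$. For $w=\xi-l(z)$ it is $\exp(-\xi)\mathcal E[\nu](z)=\exp(-w)$, by (5).

By (9), the event $W\ge w$ uses the incoming levels only above $w+\eta\varepsilon$. The claim is immediate for $w>d$, so downward induction proves it for all $w\ge w_*$. ∎

The *level of a clause* is the largest level that it receives. If this is positive, we choose a variable that sends it and call it the *pivot* $\pi(D)$. By (9), every other clause $D'$ containing $\pi(D)$ has a higher level than $D$. For each such $D'$ we draw an arc $D'\to D$. Pivots are thus distinct, the digraph is acyclic, and out-degrees are at most $k$. The recursion
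$$r_D=\{\pi(D)\}+\sum_{D'\to D}r_{D'}\tag{10}$$
defines a switch for every clause of positive level. These switches contain only pivots. The number of them containing $\pi(D)$ is at most $\Lambda(D)$, the number of clauses reachable from $D$, including $D$ itself. We put $\Lambda(D)=0$ when the level is 0.

To bound the tail of $\Lambda$ we need a test function. Suppose that a variable receives a level $w\ge w_*$ from one clause, and also receives the levels of a Poisson$(d)$ number of independent child clauses. Let $w'$ be the level that it sends to one further clause. For a function $H\ge0$ with $H(0)=0$, define
$$\mathcal NH(w)=\exp(w)\,G'(w)\,\mathbb E H(w').$$

**Lemma 4.10** *If $z_1$ is small enough, then for all small $\varepsilon$ there is a positive function $H$ on $[w_*,\infty)$ with*
$$H-\mathcal NH\ge\eta\,(1+\varepsilon^\gamma H^2).$$

**Proof:** We define a nondecreasing $H$ on four consecutive intervals. Let
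$$z_0=\varepsilon^{1/(2b)},\qquad w_-=\xi-l(z_0)=\xi-\sqrt\varepsilon+O(\varepsilon),\qquad w_+=\xi+\sqrt\varepsilon .$$

*The interval $[w_*,w_-]$.* Write $w=\xi-l(z)$ with $z_0\le z\le z_1$. With $\sigma=2b+1$, set
$$H(w)=\hat H(z)=z^{-\sigma}(1-z+z_0/z).$$
The function $\hat H$ is positive and decreasing on $(0,1]$. By (8), the cost of $G(w)$ is at least $z$. The total cost coming from the child clauses has distribution function $\exp(-\xi)\mathcal E[\nu]$ on $[0,z_1]$. Thus
$$\mathcal NH(w)\le\exp(-l(z))\,G_*'(w)\Big(\hat H(z)+\int_{(0,\,z_1-z]}\hat H(z+s)\,\mathrm d\mathcal E[\nu](s)\Big).$$
By (4), the factor in front is $1-\lambda z^b+O(z^{2b})$. By Lemma 4.5, $\mathrm d\mathcal E[\nu](s)=(1+O(s^b))\,\mathrm d(s^b)$, and the error term contributes $O(z^{2b-\sigma})=O(1/z)$ to the integral. Extending the remaining integral to $(0,\infty)$ lowers it by at most $\int_1^\infty bu^{-b-1}\,\mathrm du=1$, since $\hat H\ge0$ up to 1 and $\hat H(u)\ge-u^{-2b}$ afterwards.

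For $q>b$ we have
$$\int_0^\infty(z+s)^{-q}\,\mathrm d(s^b)=J(q)\,z^{b-q},\qquad J(q)=\frac{\Gamma(1+b)\Gamma(q-b)}{\Gamma(q)}.$$
The function $J$ is strictly decreasing, and $J(\sigma)=\lambda$ by (3). The leading terms therefore cancel, and
$$H-\mathcal NH\ge z^{b-\sigma}\Big((J(\sigma-1)-\lambda)\,z+(\lambda-J(\sigma+1))\,\frac{z_0}z\Big)-O(1/z),$$
with an implicit constant independent of $z_1$. Both coefficients are positive. The first term has order $z^{-b}$, and since $b>1$ it absorbs the error when $z_1$ is small. The second is at least $\eta\sqrt\varepsilon H$, since $z^{b-1}z_0\ge z_0^b=\sqrt\varepsilon$. So
$$H-\mathcal NH\ge\eta(1+\sqrt\varepsilon H).$$
We also record that
$$H(w_-)=\Theta(\varepsilon^{1/2-\gamma}),\qquad\int_{w_*}^{w_-}H(v)\,\mathrm dv=O(\sqrt\varepsilon)\,H(w_-).\tag{11}$$

On the other intervals we use the bound $w'\le\min(\phi(w),W)$, with $W$ as in Lemma 4.9. It gives
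$$\mathcal NH(w)\le G_*'(w)\Big(H(\phi(w))+\int_{w_*}^wH(v)\exp(w-v)\,\mathrm dv\Big).\tag{12}$$

*The interval $(w_-,w_+]$.* For a large constant $M$, set
$$H(w)=2H(w_-)\exp\big(M(w-w_-)/\sqrt\varepsilon\big).$$
By (9), $H(\phi(w))/H(w)\le\max(1/2,\exp(-\eta M\sqrt\varepsilon))$. Moreover $G_*'(w)=1+O(\sqrt\varepsilon)$, and by (11) the integral in (12) is $O(\sqrt\varepsilon)H(w)$. These constants do not depend on $M\ge1$. Taking $M$ large and then $\varepsilon$ small, we get $H-\mathcal NH\ge\sqrt\varepsilon H$. We also have
$$\int_{w_*}^{w_+}H(v)\,\mathrm dv=O(\sqrt\varepsilon/M)\,H(w_+).\tag{13}$$

*The interval $(w_+,\xi+t_*]$, for a small constant $t_*$.* Write $w=\xi+t$ and set $H(w)=2H(w_+)\,t/\sqrt\varepsilon$. Here $\phi(w)=G(w)\le G_*(w)$. By (4), (12) and (13),
$$\frac{\mathcal NH(w)}{H(w)}\le\big(1-(1-\lambda)t\big)\Big(1-\frac{1-\lambda}2t+\frac t2\Big)+O\Big(t^2+\frac tM\Big)=1-\Big(1-\frac{3\lambda}2\Big)t+O\Big(t^2+\frac tM\Big).$$
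This also covers the case $\phi(w)\le w_+$, in which $H(\phi(w))\le H(w)/2$. Since $\lambda<1/2$, we obtain $H-\mathcal NH\ge tH/5$ for large $M$ and small $t_*$.

*The interval $(\xi+t_*,\infty)$.* Let $j(w)$ be the number of iterations of $G$ needed to bring $w$ to $\xi+t_*$ or below. It is bounded uniformly in $w$ and $\varepsilon$, because $G\le G_*$, the function $G_*$ is bounded, and $G_*(v)<v$ for $v>\xi$. Set $H(w)=(2kd)^{j(w)}H(\xi+t_*)$. As $\exp(w)G'(w)\le kd$ and $w'\le G(w)$, we have $H-\mathcal NH\ge H/2$.

By (11), $\varepsilon^\gamma H$ is $O(\sqrt\varepsilon)$ on the first two intervals, $O(t)$ on the third and $O(1)$ on the fourth. Also $\sqrt\varepsilon H\ge1$ on the last three. The four estimates therefore imply the lemma. ∎

**Lemma 4.11** *For the root $D$ of $\mathcal T$ and some $\theta\ge\eta\varepsilon^\gamma$, we have $\mathbb E\exp(\theta\Lambda(D))\le2$.*

**Proof:** Consider a clause that receives a level $w\ge w_*$ from one variable. Condition the independent subtrees of its other $k$ variables on sending levels below $w$. The first variable is then the pivot, and the clause sends $w$ to the other $k$. Let $\psi(w)$ be the conditional expectation of $\exp(\theta\Lambda)-1$, and put $\psi(0)=0$.

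Let $y$ be one of these $k$ variables. At most one child clause of $y$ has pivot $y$. Apart from ties, which have probability zero, a child clause has pivot $y$ exactly when the level $w'$ that it receives from $y$ is positive and exceeds those of its own $k$ children. Given $w'$, this has probability $G(w')/d$, and the child clause is then in the situation that defines $\psi(w')$. The conditioning on the subtree of $y$ has probability $1-\exp(-w)$. Mecke's formula thus gives
$$1+\psi(w)\le\exp(\theta)\Big(1+\frac{\mathbb E[G(w')\psi(w')]}{1-\exp(-w)}\Big)^k\le\exp\Big(\theta+\frac{\mathcal N(G\psi)(w)}{G(w)}\Big),$$
where we used $\exp(w)G'(w)=kG(w)/(1-\exp(-w))$.

On $[w_*,\infty)$ the function $G$ lies between two positive constants. Let $h=\zeta\varepsilon^\gamma H/G$, for a small constant $\zeta>0$. By Lemma 4.10 there is $\theta\ge\eta\varepsilon^\gamma$ with
$$\theta+\mathcal N(Gh)/G\le h-h^2\le\ln(1+h).$$
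In particular $h\le1$. Since $w'\le w-\eta\varepsilon$, upward induction on $w$ gives $\psi\le h\le1$. It remains to condition on the pivot and the level of the root. ∎

**Proof of the upper bound in Theorem 4.2 and of Theorem 4.1(i):** Take $K=M'\varepsilon^{-\gamma}\ln(1/\varepsilon)$, with $M'$ a large constant. By Lemma 4.11,
$$\mathbb E[\Lambda;\Lambda>K]\le2K\exp(-\theta K)\le\varepsilon .$$
Call a clause *overloaded* if $\Lambda>K$. For fixed $\varepsilon$, the quantity $\Lambda$ is a bounded function of a ball of bounded radius. So w.h.p. the sum of $\Lambda$ over the overloaded clauses is at most $2\varepsilon n$.

We next perform $R$ rounds of ordinary peeling. In each round, a clause without a pivot receives one if it has a variable whose other clauses all have pivots, and that variable becomes its pivot. We extend the arcs and the switches (10) accordingly. Out-degrees remain at most $k$. New clauses have no arcs to old ones, and a directed path contains at most $R$ new clauses. So at most $(k+1)^R\max(1,\Lambda(D))$ clauses are now reachable from $D$.

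To count the clauses that remain, call a variable of $\mathcal T$ *0-free* if it sends a positive level to its parent. Call it *$(i+1)$-free* if each of its child clauses has an $i$-free child. By induction, all child clauses of an $i$-free variable have pivots after $i$ rounds. By Lemma 4.9, a variable is $i$-free with probability $\exp(-G^{i}(w_*))$, where $G^i$ is the $i$th iterate. The root therefore lacks a pivot after $R$ rounds with probability at most $G_*^{R-1}(w_*)$. This tends to 0 as $R\to\infty$, because $w_*<\xi$. We can thus fix $R$, independently of $\varepsilon$, so that w.h.p. at most $\delta n/2$ clauses lack a pivot, with $\delta$ as in Proposition 4.4.

Discard the switches of all clauses reachable from an overloaded clause. There are at most $2(k+1)^R\varepsilon n\le\delta n/2$ of these when $\varepsilon$ is small. The remaining switches contain no pivot of an overloaded clause, so their load is at most $(k+1)^RK$. By Proposition 4.4, w.h.p. $E$ has a right inverse with row weights $O(\varepsilon^{-\gamma}\ln(1/\varepsilon))$. Together with Proposition 2.2, this proves the upper bound of Theorem 4.2.

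It also proves Theorem 4.1(i) for $c$ close to $c_e^*$. Switches remain switches when other clauses are deleted, so the result extends to all $c<c_e^*$. ∎

## 5. Conclusion

For $e\ge3$ and $m\to\infty$, the range in which a random (a,e)-QXOR-formula is true contains a second phase transition. Below the core threshold, each existential variable needs to read only a bounded number of universal variables. Above it, some variable must read a number of order at least $\min(m,n)$. For $e=2$ and $m/\ln n\to\infty$, there is no phase of bounded locality at any positive density.

We have also determined the exponent $\gamma=3/2+1/(2b)$ with which the locality diverges below the core threshold. For $e=3$ it exceeds the exponent predicted for the size of minimal rearrangements, which reflects the fact that rearrangements are forced through a small common set of variables. We have not determined whether the logarithm in Theorem 4.2 is necessary, nor the order of the locality when $c-c_e^*$ tends to 0 with $n$.
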